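# Tight Iteration Bounds for the Flow Deviation Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the $O(m^3\epsilon^{-2}+m^3\log m)$ iteration bound of Bienstock and Raskina for the Flow Deviation Method can be improved, on networks with $m$ edges and $k$ commodities. We allow any magnification schedule and any step-size, common to all commodities, that does not pass the line minimizer. From the standard starting flow, with ties broken lexicographically, every such implementation needs $\Omega(\sqrt{m\min\{k,m\}}\,\epsilon^{-2})$ iterations in the worst case if its subproblems are minimum-cost flows, and $\Omega(m\epsilon^{-2})$ if they are shortest paths (here $m\ge100$, $k\ge30$, $\epsilon\le1/250$). The hard networks do not depend on $\epsilon$. One implementation attains both bounds with $\epsilon^{-2}$ replaced by $\epsilon^{-2}+\log m$, which proves the conjecture of Bienstock and Raskina that shortest paths suffice for a width-independent bound.

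## 1 Introduction

In the *maximum concurrent flow problem* we are given a network with $m$ capacitated edges and $k$ demands, and we seek the largest $\Gamma^*$ such that $\Gamma^*$ times every demand can be carried at once.

Many approximation schemes for this problem share one design. A convex potential penalizes the loads, its gradient puts a price on each edge, and a Frank-Wolfe step moves the flow toward a cheapest routing. Exponential potentials were introduced in [SM90]. They lead to iteration counts of order $\rho\epsilon^{-2}$ up to logarithmic factors, where $\rho$ is the *width*, and minimum-cost flow subproblems reduce $\rho$ to $k$; see [PST95], [GK96]. Logarithmic potentials [GK96], [VG97] and the methods of [GaK07], [F00] avoid the width altogether. A dependence on $\epsilon^{-1}$ can be had by using other primitives [BI06], [DK26].

The Flow Deviation Method of Fratta, Gerla and Kleinrock [FGK73] is older than all of these. It alternates between scaling up a feasible flow and reducing the rational barrier $\sum_e\lambda_e/(1-\lambda_e)$, where $\lambda_e$ is the load of edge $e$. Bienstock and Raskina [BR02] gave an implementation with a bound of $O(m^3\epsilon^{-2}+m^3\log m)$ iterations, each consisting of $k$ minimum-cost flow computations. For shortest path subproblems their bound is larger by a factor $\rho^2$, and they conjectured that a refined algorithm would not depend on $\rho$. Their work leaves open whether the polynomial dependence on $m$ comes from the analysis, from the implementation, or from the barrier itself.

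The lower bounds known to us do not answer this question. The closest is due to Klein and Young [KY15]: for fixed $\alpha\in(0,1/2)$, every Dantzig-Wolfe-type algorithm for general packing problems with sufficiently many variables needs $\Omega(\min\{\rho\epsilon^{-2}\log m,\ m^{1/2-\alpha}\})$ iterations. Grigoriadis and Khachiyan [GK96] show that decomposition with unrestricted blocks needs $\Omega(m)$ iterations. These results cover more algorithms than ours. However, neither exceeds order $m$ as $\epsilon\to0$, and neither distinguishes one potential from another. Lower bounds for the Frank-Wolfe method itself [CC68], [J13], [HDZRSP26] concern a fixed smooth objective, whereas here the algorithm may change the objective at every step.

In this paper we find the worst-case complexity of the method. We consider all implementations that start from the flow used in [FGK73] and [BR02] and move all commodities by a common step that does not pass the line minimizer. The magnification factors, and the number of steps between magnifications, are arbitrary. For $m\ge100$, $k\ge30$ and $\epsilon\le\min\{1/250,(\ln m)^{-1/2}\}$, the best achievable number of iterations is

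$$\Theta\big(\sqrt{m\min\{k,m\}}\;\epsilon^{-2}\big)\ \text{ with minimum-cost flows},\qquad \Theta\big(m\,\epsilon^{-2}\big)\ \text{ with shortest paths}.$$

The lower bounds use lexicographic tie-breaking in the subproblems, and the upper bounds hold however ties are broken. Thus the factor $m^3$ can be reduced to $\sqrt{mk}$ when $k\le m$, and no further. In that range the rational barrier loses a factor $\sqrt{m/k}$ to the exponential potential, up to logarithms.

The same networks limit other potentials. Under the same conventions, and once $\epsilon$ is also at most $1/(4\rho)$, prices with a pole of fixed order $q$ require $\Omega(m^{1/q}\rho^{1-1/q}\epsilon^{-2})$ iterations. Even an algorithm that picks a new exponential, power or barrier potential at each step requires $\Omega(\rho\log(m/\rho)\,\epsilon^{-2})$. For these methods, a bound of the Klein-Young form therefore holds on one network for all small $\epsilon$.

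## 2 Definitions

Edge $e$ has capacity $u_e>0$, and commodity $j$ has demand $d_j>0$. A flow $v$ has *throughput* $\gamma$ if it carries $\gamma d_j$ units of each commodity $j$. Its *load* $\lambda_e(v)$ on $e$ is the total flow on $e$ divided by $u_e$, and $\lambda(v)=\max_e\lambda_e(v)$. The flow is *feasible* if $\lambda(v)\le1$ and *strictly feasible* if $\lambda(v)<1$. The largest throughput of a feasible flow is $\Gamma^*$. For strictly feasible $v$ we write

$$\Psi(v)=\sum_e\frac{\lambda_e(v)}{1-\lambda_e(v)}.$$

A *routing* is a flow of throughput 1, feasible or not. A routing $x$ is *$\epsilon$-approximate* if some feasible multiple of it has throughput at least $(1-\epsilon)\Gamma^*$, that is, if $1/\lambda(x)\ge(1-\epsilon)\Gamma^*$. The *standard routing* $x^0$ sends each commodity on a shortest path for the lengths $1/u_e$.

A *price function* is a continuous, strictly increasing, convex function $f:[0,\beta)\to[0,\infty)$, with $0<\beta\le\infty$, that is continuously differentiable on $(0,\beta)$ and whose *elasticity*

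$$E(t)=\frac{t f'(t)}{f(t)}=\frac{d\ln f(t)}{d\ln t}$$

is nondecreasing. Examples are $e^{\alpha t}$, $t^p$ and $1+\alpha t^p$, where $\alpha>0$ and $p\ge1$. Another is the *barrier price of order* $q\ge1$,

$$f(t)=(1-\gamma t)^{-q},\qquad \beta=1/\gamma,\qquad E(t)=\frac{q\gamma t}{1-\gamma t}. \tag{1}$$

Order 1 corresponds to the logarithmic barrier, and order 2 to $\Psi(\gamma x)$.

A *step* from a routing $x$ uses a price function $f$ with $\lambda(x)<\beta$. It gives edge $e$ the cost $f(\lambda_e(x))/u_e$, computes a routing $w$ that sends each commodity on a cheapest path, and moves to $x'=(1-\sigma)x+\sigma w$. The step-size $\sigma\in[0,1]$ must satisfy $\lambda(x')<\beta$ and

$$\sum_e f(\lambda_e(x'))\,\big(\lambda_e(w)-\lambda_e(x)\big)\ \le\ 0. \tag{2}$$

The left side is the derivative with respect to $\sigma$ of the potential $\sum_e\int_0^{\lambda_e(x')}f$. Thus (2) permits exact line search and every shorter step.

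A *run* is a sequence of steps $x^0\to x^1\to\cdots$ from the standard routing. The price functions and step-sizes may be chosen with full knowledge of the instance.

A *flow deviation run* is one in which step $h$ uses $f(t)=(1-\gamma_ht)^{-2}$, with $0<\gamma_0\le\gamma_1\le\cdots$. The strictly feasible flow held by the method is $\gamma_hx^h$, and an increase of $\gamma$ is a *magnification*. In the *minimum-cost flow version*, $\gamma_hw$ is instead assembled from one minimum-cost flow per commodity, of value $\gamma_hd_j$ and subject to the capacities $u_e$. Algorithm FD of [BR02] generates a run of this kind.

## 3 The central idea

This section is informal; the proofs are in Sections 4 and 5.

Our network is a triangle. Two sides are bundles of $n$ parallel edges, and the third is a chain of $2Rn$ edges. Each side has exactly enough capacity for the demand between its ends. The standard routing avoids the long chain and sends its traffic around the other two sides. Let $z$ be the fraction of that traffic which is still misrouted. The method must reduce $z$ to about $\epsilon$, and three effects slow it down.

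1. The chain is cheapest only when a bundle edge is $R$ times as expensive as a chain edge, measured by $f$. For the rational barrier, this forces the slack in the bundles down to $O(z/\sqrt R)$.

2. A step that moves traffic onto the chain also concentrates the traffic of each bundle on one edge. The line search stops by the time the price of this edge is $1+z$ times the average. The edge can therefore overtake the others by only $z$ times the slack, which is $O(z^2/\sqrt R)$.

3. Before another such advance is possible, half of the bundle has to catch up, one edge per step.

Halving $z$ should therefore take about $n\sqrt R/z^2$ steps. Since $m\approx2Rn$ and the width is $2n$, this is of order $\sqrt{m\rho}/z^2$.

An implementation can disturb this picture by magnifying almost up to the pole of the barrier, or by taking uneven steps. For this reason we do not track the barrier. We track the ratio of the largest load to $z$, which magnification does not change.

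## 4 The lower bound

Let $n\ge10$ be even and let $R\ge4$ be an integer.

**Network $N(n,R)$.** There are three terminals $a,b,c$. A *bundle* of $n$ parallel edges of capacity 1 leads from $a$ to $b$, and another from $b$ to $c$. The *chain* is a directed path from $a$ to $c$ with $2Rn$ edges of capacity $n$. Each of the pairs $(a,b)$, $(b,c)$, $(a,c)$ has demand $n$.

Thus $m=2n(R+1)$ and $\Gamma^*=1$. The width, which here is the largest load of any routing, is $\rho=2n$.

For shortest path subproblems we may take $k=3$. For the minimum-cost flow version we split each demand into $n$ unit commodities, so that $k=3n$. Since $\gamma_h<1$, no capacity then restricts a single commodity, and a cheapest path is a minimum-cost flow. In both versions we number the edges and let the subroutine return the lexicographically first cheapest path of each commodity. The two versions then have the same runs.

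**Theorem 4.1** *Let $0<\epsilon\le1/250$. Suppose that a run on $N(n,R)$, with lexicographic tie-breaking, reaches an $\epsilon$-approximate routing after $H$ steps. Then*

$$H\ \ge\ \frac{nK}{(250\,\epsilon)^2}$$

*in each of the following cases.*

*(a) The run is a flow deviation run, and $K=2(\sqrt R-1)$.*

*(b) $\epsilon\le1/(8n)$, all steps use barrier prices of one order $q$ with arbitrary values of $\gamma$, and $K=q(R^{1/q}-1)$.*

*(c) $\epsilon\le1/(8n)$, the price functions are arbitrary, and $K=\ln R$.*

In all three cases $K\ge\ln R\ge\ln4$.

### 4.1 Analysis of a run

By induction and the tie-breaking rule, the two bundles always carry the same loads $x_1,\dots,x_n$. Let $z$ be the fraction of the $(a,c)$ demand that uses the bundles. Each chain edge has load $1-z$, and

$$\sum_jx_j=n(1+z),\qquad \min_jx_j\ \le\ 1+z\ \le\ \max_jx_j=\lambda(x). \tag{3}$$

For the lengths $1/u_e$ the chain has length $2R>2$, so initially $z=1$.

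Each step *selects* the first index $i$ with $x_i=\min_jx_j$. The cheapest route from $a$ to $c$ through the bundles costs $2f(x_i)$, and the chain costs $2Rf(1-z)$. We call the step *direct* if $w$ uses the chain, and *indirect* otherwise. Primes denote values after the step. In both cases $x_j'=(1-\sigma)x_j$ for $j\ne i$.

In a direct step,

$$f(x_i)\ge Rf(1-z),\qquad x_i'=(1-\sigma)x_i+\sigma n,\qquad z'=(1-\sigma)z, \tag{4}$$

and (2), divided by 2, reads

$$nf(x_i')+Rnz\,f(1-z')\ \le\ \sum_jx_jf(x_j'). \tag{5}$$

In an indirect step,

$$x_i'=(1-\sigma)x_i+2\sigma n,\qquad z'=(1-\sigma)z+\sigma, \tag{6}$$

and (2) reads

$$2nf(x_i')\ \le\ \sum_jx_jf(x_j')+Rn(1-z)f(1-z'). \tag{7}$$

We also note that for $f(t)=(1-\gamma t)^{-2}$ and $t,t'\in[0,1/\gamma)$,

$$f(t)\ge Rf(t')\quad\Longleftrightarrow\quad\gamma\,(\sqrt R\,t-t')\ge\sqrt R-1. \tag{8}$$

**Lemma 4.2** *Every direct step has $\sigma\le6/7$. Hence $z'\ge z/7$ in every step, and $z$ is always positive.*

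*Proof.* Suppose $\sigma>6/7$, and let $t=\max_{j\ne i}x_j'$. Then $t\le2n(1-\sigma)<2n/7$, so $x_i'\ge\sigma n>3t$. By (3) and (5),

$$(n-x_i)\big(f(x_i')-f(t)\big)\ \le\ nz\big(f(t)-Rf(1-z')\big)\ \le\ n\big(f(t)-f(0)\big).$$

On the other hand $n-x_i\ge n-2\ge n/2$, and convexity gives

$$f(x_i')-f(t)>f(3t)-f(t)\ge2\big(f(t)-f(0)\big).$$

This is a contradiction. ■

Define

$$y_j=x_j/z,\qquad V=\max_jy_j=\lambda(x)/z.$$

By (4) and (6), *$y_j$ can increase only in a step that selects $j$*. In particular, if a step increases $V$, then $x_i'>x_j'$ for all $j\ne i$.

The main estimate is the following. Its proof is given in Section 4.2.

**Theorem 4.3** *Let $K$ be as in Theorem 4.1, let $0<\bar z\le1/8$, and put $\theta=18\bar z^2/K$. If a direct step with $z\le\bar z$ increases $V$, then more than $n/2$ indices $j$ satisfy $y_j'>e^{-\theta}V'$.*

We need two further facts: $V$ is not much larger than $1/z$ when a direct step is taken, and indirect steps do not help.

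**Lemma 4.4** *At the start of a direct step, $V\le1/z+2n$. In a flow deviation run, moreover, $1/\gamma\le1+3z$ and $V\le1/z+3$.*

*Proof.* By (4), every $x_j$ is at least $1-z$. So (3) gives $\lambda(x)\le n(1+z)-(n-1)(1-z)\le1+2nz$.

In a flow deviation run, (4), (8) and $x_i\le1+z$ give

$$\lambda(x)<\frac1\gamma\le\frac{\sqrt R(1+z)-(1-z)}{\sqrt R-1}=1+\frac{\sqrt R+1}{\sqrt R-1}\,z\le1+3z.\qquad ■$$

**Lemma 4.5** *An indirect step does not increase $V$ if either (i) $z\le1/(2n)$, or (ii) the run is a flow deviation run, some earlier step was direct, and the latest such step began with $z\le1/8$.*

*Proof.* (i) By (6), $y_i'$ is a weighted average of $y_i$ and $2n$. By (3), $V\ge1/z\ge2n$. Hence $y_i'\le V$.

(ii) Suppose the latest direct step began with $z=\hat z$, used the value $\hat\gamma$, and selected the index $l$, whose load was then $\mu\le1+\hat z$. Put $\Delta=\sqrt R\,\mu-(1-\hat z)$. By (4) and (8), $\hat\gamma\Delta\ge\sqrt R-1>0$. We claim that after the indirect step under consideration,

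$$\sqrt R\,\lambda(x')-(1-z')\ \ge\ \Delta. \tag{9}$$

If $z'\ge\hat z$, this follows from $\lambda(x')\ge1+z'\ge\mu$.

Suppose $z'<\hat z$, and follow the ratio $x_l/(1-z)$. Before the direct step it equals $\mu/(1-\hat z)\le9/7$. That step replaces it by a weighted average of itself and $n$, so it does not decrease. Each later indirect step multiplies the denominator by $1-\sigma$, which is positive because $z'<1$, and multiplies the numerator by at least $1-\sigma$. Therefore $\lambda(x')\ge\mu(1-z')/(1-\hat z)$. The left side of (9) is then at least $\Delta(1-z')/(1-\hat z)\ge\Delta$, which proves the claim.

The current step has $\gamma\ge\hat\gamma$, so (8) and (9) yield $f(\lambda(x'))\ge Rf(1-z')$. If the step increased $V$, we would have $x_i'=\lambda(x')>x_j'$ for all $j\ne i$. Some $j\ne i$ has $x_j>0$, so the right side of (7) would be strictly less than

$$n(1+z)f(x_i')+n(1-z)f(x_i')=2nf(x_i').$$

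This contradicts (7). ■

*Proof of Theorem 4.1.* Write $z_h,V_h$ for the values at $x^h$. By (3), $1+z_H\le1/(1-\epsilon)$. Hence

$$z_H\le2\epsilon,\qquad V_H\ge1+1/z_H\ge1/\epsilon.$$

Let $s<H$ be the last index with $z_s>4\epsilon$. The step from $x^s$ reduces $z$, so it is direct, and $z_s\le28\epsilon$ by Lemma 4.2. Thus all steps between $x^s$ and $x^H$ begin with $z\le\bar z:=28\epsilon\le1/8$, and all but the first begin with $z\le4\epsilon$.

By Lemma 4.5, no indirect step among them increases $V$. Here we use part (ii) in case (a), and part (i) in cases (b) and (c).

By Lemma 4.4, $V_s\le1/(4\epsilon)+3$ in case (a), and $V_s\le1/(4\epsilon)+2n$ in the other cases. Either way $V_s\le1/(2\epsilon)$, so $V_H\ge2V_s$.

Divide these steps into consecutive blocks of $n/2$ steps, of which the last may be shorter. We claim that a block multiplies $V$ by at most $e^\theta$. Consider the last step of the block that increases $V$, if there is one. It is direct. By Theorem 4.3, some index $j$ that is never selected in the block satisfies $V'<e^\theta y_j'$. Since $y_j$ has not increased during the block, $y_j'$ is at most the value of $V$ at the start of the block. The claim follows.

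Consequently there are at least $(\ln2)/\theta$ blocks. We have $\theta=14112\,\epsilon^2/K<0.17$, so at least $(\ln2)/\theta-1\ge1/(2\theta)$ blocks are complete. Therefore

$$H\ \ge\ \frac{n}{4\theta}\ =\ \frac{nK}{56448\,\epsilon^2}\ \ge\ \frac{nK}{(250\,\epsilon)^2}.\qquad ■$$

**Corollary 4.6** *Let $m\ge100$ and $k\ge30$. There are instances with at most $m$ edges on which, for every $\epsilon\le1/250$, every flow deviation run with lexicographic tie-breaking needs the following number of steps to reach an $\epsilon$-approximate routing:*

*(i) $\Omega(\sqrt{m\min\{k,m\}}\,\epsilon^{-2})$ in the minimum-cost flow version, with at most $k$ commodities;*

*(ii) $\Omega(m\epsilon^{-2})$ in the shortest path version, with three commodities.*

*Proof.* For (i), let $n$ be the largest even integer not exceeding $\min\{k/3,m/10\}$, and let $R=\lfloor m/(2n)\rfloor-1$. Then $R\ge4$ and $R\ge3m/(10n)$, so $nK\ge n\sqrt R=\Omega(\sqrt{mn})$. For (ii), let $n$ be the largest even integer not exceeding $m/10$, and let $R=4$. ■

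Since $\rho=2n$ and $m/\rho=R+1$, cases (b) and (c) of Theorem 4.1 give the bounds for other potentials stated in the introduction.

### 4.2 Proof of Theorem 4.3

We first show that the price function must be steep for the step to be direct:

$$E(x_i)\ \ge\ \frac{4K}{9\bar z}. \tag{10}$$

Put $\xi=\ln\big(x_i/(1-z)\big)$. By (3) and (4),

$$0<\xi\le\ln\frac{1+z}{1-z}\le\frac{2z}{1-z^2}\le\frac{9\bar z}{4}.$$

So it suffices to show that $E(x_i)\,\xi\ge K$.

For an arbitrary price function, the monotonicity of $E$ gives

$$\ln R\le\ln f(x_i)-\ln f(1-z)\le E(x_i)\,\xi.$$

For a barrier price of order $q$, (4) says that $1-\gamma(1-z)\ge R^{1/q}(1-\gamma x_i)$. Hence

$$(R^{1/q}-1)(1-\gamma x_i)\ \le\ \gamma\big(x_i-(1-z)\big)\ =\ \gamma x_i(1-e^{-\xi})\ \le\ \gamma x_i\,\xi,$$

and (1) gives $E(x_i)\,\xi\ge q(R^{1/q}-1)$. This proves (10) in all three cases.

The step increases $V$, so $x_i'$ is the largest new load. Call $j$ *low* if $x_j'\le e^{-\theta}x_i'$. We must show that fewer than $n/2$ indices are low.

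Let $j$ be low. Its new load may lie below $x_i$, where (10) gives no information, so we pass to the geometric mean $t=\sqrt{x_i'x_j'}$. Since $x_i\le9/8$ and $n\ge10$, we have $n\ge8x_i$, and so $x_i'\ge(1+7\sigma)x_i$. Also $x_j'\ge(1-\sigma)x_i$. Lemma 4.2 gives $(1+7\sigma)(1-\sigma)\ge1$. It follows that

$$\max\{x_i,x_j'\}\ \le\ t\ \le\ e^{-\theta/2}x_i'.$$

By (10) and the monotonicity of $f$ and $E$,

$$\ln\frac{f(x_i')}{f(x_j')}\ \ge\ \ln\frac{f(x_i')}{f(t)}\ \ge\ E(x_i)\,\frac\theta2\ \ge\ 4\bar z.$$

As $\bar z\le1/8$, every low index therefore satisfies

$$1-\frac{f(x_j')}{f(x_i')}\ \ge\ 1-e^{-4\bar z}\ \ge\ 3\bar z. \tag{11}$$

Now drop the second term on the left of (5), divide by $f(x_i')$, and use (3). This gives

$$\sum_jx_j\left(1-\frac{f(x_j')}{f(x_i')}\right)\ \le\ nz\ \le\ n\bar z.$$

All terms are nonnegative, and $x_j\ge x_i>1-z\ge7/8$. By (11), each low index contributes at least $21\bar z/8$. So at most $8n/21<n/2$ indices are low. ■

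### 4.3 The closed-form step-size

Section 4.3 of [BR02] offers, in place of the line search, the step-size

$$\sigma=\frac{\Psi}{32(\Psi^3+m)},\qquad\Psi=\Psi(\gamma x). \tag{12}$$

This rule need not satisfy (2), but it is subject to a stronger bound.

**Proposition 4.7** *Let $\epsilon\le1/250$. Consider a flow deviation run on $N(n,R)$ with lexicographic tie-breaking, in which (12) replaces condition (2) and the iterates remain strictly feasible. It needs at least $m^2/(64\epsilon^2)$ steps to reach an $\epsilon$-approximate routing.*

*Proof.* We always have $\sigma\le1/32$. Define $s$ as in the proof of Theorem 4.1. All steps between $x^s$ and $x^H$ then begin with $z\le5\epsilon$.

Lemma 4.4 does not use (2). So at a direct step among these, the flow $\gamma x$ has load at least $(1-z)/(1+3z)$ on each chain edge. Each such edge contributes at least $(1-z)/(4z)\ge1/(25\epsilon)$ to $\Psi$. There are at least $4m/5$ of them, so $\Psi\ge m/(32\epsilon)$ and

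$$\sigma\le\frac1{32\Psi^2}\le\frac{32\epsilon^2}{m^2}.$$

Since $z$ falls from above $4\epsilon$ to at most $2\epsilon$, the sizes of these direct steps sum to at least $1/2$. ■

## 5 A matching algorithm

We keep the starting flow, the barrier and the magnification factor of [BR02]. We change the tests for magnifying and stopping, and we restrict the interval of the line search. Either kind of subproblem may be used, and $0<\epsilon<1$.

Let $v$ be the current flow and $\gamma$ its throughput. In this section $w$ denotes the solution of the subproblem scaled to throughput $\gamma$. Write

$$s_e=1-\lambda_e(v),\qquad p_e=s_e^{-2},\qquad b_e=\lambda_e(w)-\lambda_e(v),$$

$$\Phi=\sum_e\frac1{s_e}=\Psi(v)+m,\qquad P=\sum_ep_e,\qquad G=-\sum_ep_eb_e.$$

**Algorithm FD\***

**Step 0.** Set $v=x^0/(2\lambda(x^0))$.

**Step 1.** Compute $w$ for the costs $p_e/u_e$. If $G+\Phi\le\epsilon P$, **stop** and return $v$.

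**Step 2.** (Magnification.) If $G\le\Phi$, multiply $v$ by $\mu=\dfrac{1+\lambda(v)}{2\lambda(v)}$ and go to **Step 1**.

**Step 3.** (Frank-Wolfe step.) Replace $v$ by $(1-\sigma)v+\sigma w$, where $\sigma$ minimizes $\Psi$ over $0\le\sigma\le1-\lambda(v)$. Go to **Step 1**.

In Step 3 we take $\Psi=\infty$ at flows that are not strictly feasible. An *iteration* is one execution of Step 1 together with the update that follows it. The algorithm generates a flow deviation run, in which the iterations that magnify are steps of size zero.

### 5.1 Analysis of Algorithm FD\*

In this section $\rho\ge1$ denotes any upper bound on $\lambda(w)$ over all iterations. With minimum-cost flow subproblems we may take $\rho=k$. We use the elementary inequalities

$$\frac{1}{1-\lambda(v)}\ \le\ \sqrt P\ \le\ \Phi\ \le\ \sqrt{mP}, \tag{13}$$

and a second potential,

$$U=4\Phi+\sum_e\ln s_e,\qquad 0\le U\le4\Phi.$$

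Put $\delta=\max\{\epsilon,\,1-\gamma/\Gamma^*\}$. The proof of the next result is given in Section 5.2.

**Theorem 5.1** *Each execution of Step 3 decreases $\sqrt\Phi$ by at least $(\delta/2)^{3/2}/(24\sqrt\rho)$, and decreases $U$ by at least $\delta/24$.*

**Lemma 5.2** *If the algorithm stops, then $\gamma\ge(1-\epsilon)\Gamma^*$. In every other iteration, $G+\Phi\ge\delta P$.*

*Proof.* An optimal flow multiplied by $\gamma/\Gamma^*$ has throughput $\gamma$ and loads at most $\gamma/\Gamma^*\le1$. It is a candidate in either subproblem, so

$$\sum_ep_e\lambda_e(w)\ \le\ (\gamma/\Gamma^*)\,P\ \le\ P. \tag{14}$$

Since $\sum_ep_e\lambda_e(v)=P-\Phi$, the left side equals $P-\Phi-G$. Thus $G+\Phi\ge(1-\gamma/\Gamma^*)P$, and both claims follow. ■

**Lemma 5.3** *A magnification has $\mu\ge1+\delta/(4\sqrt m)$. The resulting value $\Phi'$ satisfies*

$$\Phi'\le\frac{4m}{\delta},\qquad\Phi'-\Phi\le\frac{16m}{\delta^2}\ln\mu,\qquad\sqrt{\Phi'}-\sqrt\Phi\le\frac{6\sqrt m}{\delta^{3/2}}\ln\mu,$$

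*and $U$ increases by at most $4(\Phi'-\Phi)$.*

*Proof.* Here $G\le\Phi$, so $\delta P\le2\Phi$. With (13), this gives $\Phi\le2m/\delta$ and $P\le4m/\delta^2$. Hence

$$\mu-1\ \ge\ \frac{1-\lambda(v)}2\ \ge\ \frac1{2\sqrt P}\ \ge\ \frac{\delta}{4\sqrt m}.$$

Each load rises by at most $(1-\lambda(v))/2$, so each slack keeps at least half its value. Therefore $\Phi'\le2\Phi$, and the derivative of $\Phi$ along the curve $e^tv$, $0\le t\le\ln\mu$, is at most $4P$. This gives $\Phi'-\Phi\le4P\ln\mu$ and

$$\sqrt{\Phi'}-\sqrt\Phi\ \le\ \frac{2P}{\sqrt\Phi}\ln\mu\ \le\ \frac{4\sqrt\Phi}{\delta}\ln\mu.$$

The three stated bounds follow. The claim about $U$ holds because no slack increases. ■

For an integer $r\ge0$, let *Phase $r$* consist of the non-terminating iterations with $2^{-r-1}<\delta\le2^{-r}$. These iterations are consecutive, because $\gamma$ never decreases. Put $\ell_0=1+\ln(2m)$, and $\ell_r=1$ for $r\ge1$.

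**Lemma 5.4** *Phase $r$ has $O(\sqrt{m\min\{\rho,m\}}\;4^r\ell_r)$ iterations.*

*Proof.* The routing $x^0$ minimizes the sum of the loads, so $\lambda(x^0)\le m/\Gamma^*$. The initial throughput is therefore at least $\Gamma^*/(2m)$, as in [BR02, Lemma 4.5]. For $r\ge1$, Phase $r$ starts with $\gamma\ge(1-2^{-r})\Gamma^*$. Since $\gamma$ never exceeds $\Gamma^*$, the values $\ln\mu$ in Phase $r$ sum to $O(2^{-r}\ell_r)$, for every $r\ge0$. By Lemma 5.3, the phase contains $O(\sqrt m\,\ell_r)$ magnifications.

The phase begins either at Step 0, where $\Phi\le2m$, or just after a magnification in an earlier phase. In both cases it begins with $\Phi=O(m2^r)$.

By Lemma 5.3, the starting value of $\sqrt\Phi$ plus all its increases during the phase is $O(\sqrt m\,2^{r/2}\ell_r)$. The corresponding total for $U$ is $O(m2^r\ell_r)$. Both potentials are nonnegative. By Theorem 5.1, the number of executions of Step 3 is therefore both $O(\sqrt{m\rho}\,4^r\ell_r)$ and $O(m4^r\ell_r)$. ■

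Phase $r$ is empty unless $2^r\le1/\epsilon$. Summing over the phases, we obtain:

**Corollary 5.5** *However ties are broken, Algorithm FD\* returns a feasible flow of throughput at least $(1-\epsilon)\Gamma^*$. The number of iterations is $O(\sqrt{m\min\{k,m\}}\,(\epsilon^{-2}+\log m))$ with minimum-cost flow subproblems. With shortest path subproblems it is $O(m(\epsilon^{-2}+\log m))$, whatever the width.*

When $\epsilon^{-2}\ge\ln m$, these bounds match Corollary 4.6 up to constant factors. The second bound proves the conjecture in Section 4.4(i) of [BR02].

### 5.2 Proof of Theorem 5.1

In Step 3 we have $G>\Phi$. By Lemma 5.2, the ratio $\tau=G/P$ satisfies $\delta/2\le\tau\le1$. Write

$$s_e'=s_e-\sigma b_e,\qquad a_e=s_e/s_e',\qquad p_e'=a_e^2p_e,$$

$$D=\Phi-\Phi'=\sum_e\frac{1-a_e}{s_e},\qquad Q=\sum_e\frac{(a_e-1)^2}{s_e}.$$

We have $-1\le b_e\le\rho$ and $\sigma\le s_e$, so $a_e\ge1/2$. The line search ensures that $\sum_ep_e'b_e\le0$, with equality unless $\sigma=1-\lambda(v)$.

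Substituting $\sigma b_e=s_e(1-1/a_e)$ gives the identities

$$D+\sigma\sum_ep_e'b_e=Q,\qquad \sigma G-D=\sum_e\frac{(a_e-1)^2}{a_es_e}.$$

The last sum is at most $2Q$. Hence

$$Q\le D,\qquad\sigma G\le3D. \tag{15}$$

Let $A=\max\{1,\max_ea_e\}$. Every edge has $\ln a_e\ge-\ln(1+\sigma/s_e)\ge-\sigma/s_e$. Therefore $\sum_e\ln a_e\ge\ln A-\sigma\Phi$. As $\sigma\Phi\le\sigma G\le3D$, we get

$$U-U'=4D+\sum_e\ln a_e\ \ge\ D+\ln A. \tag{16}$$

We will prove that

$$D\ \ge\ \frac{G^2}{12\sqrt\rho\,P^{3/2}}\qquad\text{and}\qquad D+\ln A\ \ge\ \frac\tau{12}. \tag{17}$$

These inequalities suffice. The first, together with $G>\Phi$, gives

$$\sqrt\Phi-\sqrt{\Phi'}\ \ge\ \frac D{2\sqrt\Phi}\ \ge\ \frac{\tau^{3/2}}{24\sqrt\rho},$$

and the second combines with (16).

Suppose first that $\sigma=1-\lambda(v)$. By (13) and (15), $D\ge G/(3\sqrt P)$. Since $\sqrt P\le\Phi<G\le P$, both parts of (17) follow.

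From now on suppose that $\sum_ep_e'b_e=0$. Then

$$G=\sum_e(a_e^2-1)\,p_eb_e. \tag{18}$$

Put $\tilde p_e=\max\{p_e,p_e'\}$. This equals $p_e'$ when $b_e>0$ and $p_e$ when $b_e<0$. Moreover

$$\sum_{b_e>0}p_e'b_e=\sum_{b_e<0}p_e'|b_e|\le\sum_{b_e<0}p_e|b_e|\le P,$$

so $\sum_e\tilde p_e|b_e|\le2P$. We also have $(a_e+1)^2s_e^{-3}\le4\tilde p_e^{3/2}$. The Cauchy-Schwarz inequality applied to (18) now gives

$$G^2\ \le\ Q\sum_e\frac{(a_e+1)^2b_e^2}{s_e^3}\ \le\ 4Q\sqrt\rho\sum_e\big(\tilde p_e|b_e|\big)^{3/2}\ \le\ 4Q\sqrt\rho\,(2P)^{3/2}.$$

Since $Q\le D$ and $4\cdot2^{3/2}<12$, the first part of (17) follows.

For the second part we split (18) according to the sign of $b_e$. By (14), the terms with $b_e>0$ sum to at most $(A^2-1)P$. If $b_e<0$, then

$$1-a_e^2\le2(1-a_e)=\frac{2\sigma|b_e|}{s_e'}\le\frac{2\sigma}{s_e}\le2\sigma\Phi\le6D,$$

so these terms sum to at most $6DP$. Thus $\tau\le A^2-1+6D$.

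It follows that $D\ge\tau/12$ or $A^2\ge1+\tau/2$. In the latter case $\ln A\ge\tau/6$, because $\tau\le1$. This proves (17). ■

## 6 Comments

(i) Several ingredients are borrowed. The division into phases follows [BR02]. Stopping and scaling tests based on a duality gap are standard in price-directive decomposition; see [PST95], [GK96]. The logarithmic term of $U$ charges a step to the growth of an edge price, which is the accounting idea of Garg and Könemann [GaK07]. Our chain repeats one constraint many times, a device used against interior-point methods in [DNT08].

(ii) The curvature estimate that follows equation (32) of [BR02] treats the solution of the subproblem as having load at most 1. This is true of each commodity separately, but the sum can have load of order $k$, as it does on $N(n,R)$. Section 5 does not use that estimate.

(iii) Theorem 4.1 remains true when $N(n,R)$ is undirected, provided that $f(0)>0$ for the prices used. The additional routes for $(a,b)$ and $(b,c)$ use the chain and the other bundle, so they are never cheapest. The unit commodities can also be given distinct sources, each attached by a private edge of capacity 1. Such an edge has load 1 in every routing and contributes nothing to (2).

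(iv) The lower bounds concern a method, and $N(n,R)$ is an easy linear program. They do not cover other starting flows, separate step-sizes for different commodities, away steps, or re-optimization over earlier routings. Apart from Proposition 4.7, they do not cover steps that pass the line minimizer. Likewise, Corollary 5.5 is not a new best running time for maximum concurrent flow.

## 7 Computational outlook

Algorithm FD\* retains a feature of the method emphasized in [BR02]: $\epsilon$ appears only in the stopping test. It needs no estimate of the width, and its tests use quantities that the subproblem already supplies. We have not tested it numerically.

The choice of step-size matters even in theory. On $N(10,R)$ with $\epsilon\le\min\{1/250,(\ln m)^{-1/2}\}$, Algorithm FD\* takes $O(\sqrt m\,\epsilon^{-2})$ iterations, while rule (12) takes $\Omega(m^2\epsilon^{-2})$. By Corollary 4.6, further tuning of the magnifications or of the inner loop can improve the worst case of FD\* by only a constant factor at high accuracy. A larger gain with the rational barrier requires leaving the model of Section 2, for example in one of the ways listed in comment (iv).
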